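# Comparison of Observation-Sharing Information Structures in Static Teams and the Worst-Case Ratio of Optimal Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask by what factor the optimal cost of a static team can increase when one observation-sharing information structure replaces another, in the worst case over all priors and all nonnegative costs of the state and the actions. Each observation is seen by a group of agents, and the groups may overlap arbitrarily. The observations are conditionally independent given the state, with densities that are positive and continuous in the state. For a compact state space and Polish observation spaces, we determine the exponential growth rate of this factor in the number of samples. It is the value of an information design problem with the same sharing pattern. For finite state and observation spaces, a signed version of that problem gives the rate of additional common samples that makes one structure at least as good as the other in every team problem. For linear Gaussian observations of a state in $\mathbb R^d$, the factor is one or infinity, and a linear matrix inequality decides which.

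## 1. Introduction

Team decision theory, as developed by Marschak and Radner [15], studies how agents with a common objective should act on different observations, and also who should observe what. The common information approach [17] treats the first question by letting a coordinator, who sees the shared observations, prescribe how the private ones are used. Saldi [19] carried this approach to static teams on continuous spaces. In his model the agents have one common observation and conditionally independent private observations, and optimal policies exist under continuity and compactness conditions.

The same model raises the second question, since it has two resources that can be traded against each other. Suppose that one of two sensors is to be shared and the other kept private. Should the more accurate one be shared? More generally, let $\Delta(I,I')$ be the largest ratio, over all team problems, of the optimal cost under a structure $I$ to the optimal cost under a structure $I'$. How large is it when every sensor delivers $n$ samples?

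We answer this for conditionally independent observations whose densities are positive and continuous in the state. For the sharing pattern of [19] and a compact state space,

$$\lim_{n\to\infty}\frac1n\log\Delta(I^n,I'^n)=\sup_{\pi}\Big[h_0(\pi)+\sum_{i=1}^N\operatorname{cav}h_i(\pi)\Big].\tag{1}$$

Here $\pi$ ranges over finitely supported priors, $h_0$ and $h_i$ are the differences between the Hellinger exponents of the common and of the private channels, and $\operatorname{cav}$ is the concave envelope. Thus common information must cover the concave envelope of each private deficit. One consequence is that sharing the more accurate sensor can be exponentially worse than sharing the less accurate one.

Theorem 1 gives the exponent for every sharing pattern, including overlapping ones. Theorem 2 treats finite state and observation spaces, again with any pattern. It gives the rate of additional common samples needed to bring the ratio down to exactly one. Theorem 3 settles the linear Gaussian case without a large-sample limit.

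In the literature, Blackwell's theorem [3] was extended to teams with finite spaces by Lehrer, Rosenberg and Shmaya [14], and to teams with static reduction on general spaces by Hogeboom-Burr and Yüksel [10]. These results identify dominance with garbling under shared randomness, but do not evaluate that condition for repeated samples. For one decision maker, large-sample dominance is governed by Rényi divergences. This was shown by Mu, Pomatto, Strack and Tamuz [16] for two states, and by Farooq, Fritz, Haapasalo and Tomamichel [6] for finitely many. See also [8] for continuous observations and [18] for majorization with side information. With one agent, our criterion for a zero rate in Theorem 2 reduces to the nonstrict inequalities of [6]. With one agent and an uninformative $I$, $\log\Delta$ is essentially the maximal cost leakage of [12].

Frick, Iijima and Ishii [7] rank multi-agent structures with the game fixed before the sample size grows, and their ranking depends only on each agent's marginal information. Here the problem may depend on $n$, and the sharing pattern matters. The design problem in our formulas is Bayesian persuasion [1, 13] over an information hierarchy in the sense of Brooks, Frankel and Kamenica [4]. To our knowledge, its connection with optimal team costs is new.

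### 1.1. Notation and Conventions

We write $[N]=\{1,\dots,N\}$. The set of probability measures on $\mathsf E$ is $\mathcal P(\mathsf E)$, and $\mathcal P_f(\mathsf E)$ consists of those with finite support. Relative entropy is $D(\cdot\|\cdot)$. For a channel $W$ we put $W_x=W(\cdot|x)$. We write $a\lesssim b$ if $a\le(n+1)^Cb$ with $C$ depending only on the channels, and $a\asymp b$ if also $b\lesssim a$.

We use the method of types [5, Chapter 2]. The *type* of a sequence in $\mathsf Y^n$, with $\mathsf Y$ finite, is its empirical distribution. There are at most $(n+1)^{|\mathsf Y|}$ types. Under $W_x^{\otimes n}$, type $t$ has probability between $(n+1)^{-|\mathsf Y|}e^{-nD(t\|W_x)}$ and $e^{-nD(t\|W_x)}$. Given its type, the sample is uniformly distributed.

For $\nu\in\mathcal P(\mathsf Y)$, let $[\nu]$ be a type within $1/n$ of $\nu$ in each coordinate, with $[t]=t$ for types. The function $s\log s$ varies by at most $(2+\log n)/n$ on subintervals of $[0,1]$ of length $1/n$. Hence, if the entries of $W$ are bounded away from zero, then uniformly in $x$ and $\nu$,

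$$W_x^{\otimes n}(\text{type}=[\nu])\asymp e^{-nD(\nu\|W_x)}.\tag{2}$$

## 2. Model for Static Teams with Shared Observations

The state $x$ takes values in a Polish space $\mathsf X$. A *sharing pattern* is a family $\mathcal S$ of nonempty subsets of $[N]$, called *groups*. An *information structure* $I=(W_S)_{S\in\mathcal S}$ assigns to each group a channel from $\mathsf X$ to a Polish space $\mathsf Y_S$. Given $x$, the observations $y_S\sim W_{S,x}$ are independent, and Agent $i$ sees $(y_S)_{S\ni i}$.

One-point observation spaces are allowed. We may therefore assume that the structures being compared have the same pattern, and that $[N]\in\mathcal S$. The pattern of [19] is $\{[N],\{1\},\dots,\{N\}\}$ with $N\ge2$, and we label its groups $0,1,\dots,N$. The following is assumed throughout.

**Assumption 1.** Every channel has the form $W(dy|x)=q(y,x)\mu(dy)$, where $\mu$ is a probability measure and $q$ is measurable, positive, and continuous in $x$.

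By Scheffé's lemma, $W$ is then continuous in total variation. We call $I$ *finite* if all $\mathsf Y_S$ are finite. In that case we delete null outputs, so that all $W_S(y|x)$ are positive. In $I_1\otimes I_2$, each group receives its observations from both structures, independently given $x$. The $n$-fold product is $I^n$.

A *team problem* consists of a prior on $\mathsf X$, Polish action spaces $\mathsf U_i$, and a measurable cost $c:\mathsf X\times\prod_i\mathsf U_i\to[0,\infty)$. The cost does not involve the observations, so it can be used with any structure. The optimal cost $J^*(I)$ is the infimum of $\mathbb E\,c(x,u_1,\dots,u_N)$ over measurable policies $u_i=\gamma_i((y_S)_{S\ni i})$.

**Definition 1.** The *cost ratio* $\Delta(I,I')$ is the least $\lambda\ge1$ such that $J^*(I)\le\lambda J^*(I')$ in every team problem. It is $\infty$ if there is no such $\lambda$. We say that $I$ *dominates* $I'$ if $\Delta(I,I')=1$.

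Clearly $\Delta(I,I'')\le\Delta(I,I')\Delta(I',I'')$.

## 3. Hellinger Exponents and Information Hierarchies

The *Hellinger exponent* of $W$ at $\pi\in\mathcal P_f(\mathsf X)$ is

$$H_W(\pi)=-\log\int\prod_xq(y,x)^{\pi(x)}\mu(dy).$$

It is nonnegative, additive over products of channels, and bounded on the priors supported in a given finite set. If $\mathsf Y$ is finite, then

$$H_W(\pi)=\min_{\nu\in\mathcal P(\mathsf Y)}\sum_x\pi(x)D(\nu\|W_x),\tag{3}$$

because the sum equals $H_W(\pi)+D(\nu\|\nu_\pi)$ with $\nu_\pi\propto\prod_xW_x^{\pi(x)}$. Given $I$ and $I'$, put $h_S=H_{W'_S}-H_{W_S}$.

**Definition 2.** A *hierarchy* consists of a finite probability space $(\Omega,Q)$, a map $x:\Omega\to\mathsf X$, and partitions $(\mathcal G_S)_{S\in\mathcal S}$ of $\Omega$ such that $\mathcal G_S$ refines $\mathcal G_R$ whenever $S\subseteq R$. Let $\pi_S$ be the conditional law of $x$ given $\mathcal G_S$. The *value* of the hierarchy is

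$$V=\sum_{S\in\mathcal S}\mathbb E_Q\,h_S(\pi_S).$$

We let $\rho(I,I')$ be the supremum of $V$ over all hierarchies.

Taking $x$ constant shows that $\rho\ge0$. Additivity gives $\rho(I^n,I'^n)=n\rho(I,I')$.

### 3.1. A Particular Case

Suppose that any two groups are nested or disjoint. The *children* of $S$ are the maximal groups strictly contained in $S$. Let $\operatorname{cav}f(\pi)$ be the supremum of $\sum_j\lambda_jf(\pi^j)$ over finite convex decompositions $\pi=\sum_j\lambda_j\pi^j$.

**Proposition 1.** *For such a pattern, define recursively*

$$f_S=h_S+\sum_{C\text{ child of }S}\operatorname{cav}f_C.$$

*Then $\rho(I,I')=\sup_\pi f_{[N]}(\pi)$. For the pattern of [19], this is the right side of (1).*

*Proof.* If $C$ is a child of $S$, then $\mathbb E[\pi_C|\mathcal G_S]=\pi_S$, so $\mathbb Ef_C(\pi_C)\le\mathbb E\operatorname{cav}f_C(\pi_S)$. Induction from the smallest groups gives $V\le\mathbb Ef_{[N]}(\pi_{[N]})$.

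Conversely, draw $x\sim\pi$, let $\mathcal G_{[N]}$ be trivial, and proceed downwards. For each child $C$ of $S$ and each cell of $\mathcal G_S$, choose a decomposition $\pi_S=\sum_j\lambda_j\pi^j$ that is $\varepsilon$-optimal for $\operatorname{cav}f_C$. As in the splitting lemma [1], draw $j$ with probability $\lambda_j\pi^j(x)/\pi_S(x)$, using fresh randomness. Let $\mathcal G_C$ be generated by $\mathcal G_S$ and $j$. Then $\pi_C=\pi^j$, and $V\ge f_{[N]}(\pi)-|\mathcal S|\varepsilon$. ∎

### 3.2. Simulation and Quantization

A measurable map $\phi=(\phi_S)_{S\in\mathcal S}$ of the observations is *adapted* if each $\phi_S$ depends only on $(y_R)_{R\supseteq S}$, the common information of group $S$. A *simulation* is an adapted map that may also depend on a random variable $\xi$ independent of the state and the observations.

**Lemma 1.** *Suppose that, for every $x$, the output of a simulation under $I$ has conditional law at most $\lambda\bigotimes_SW'_{S,x}$. Then $\Delta(I,I')\le\lambda$.*

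*Proof.* Given $\xi$, every member of $S$ can compute $\phi_S$. Apply any policy for $I'$ to the simulated observations. Since $c\ge0$, its expected cost increases by a factor of at most $\lambda$. By Tonelli's theorem, some fixed value of $\xi$ does at least as well. ∎

**Lemma 2.** *For finite structures, $\Delta(I_1\otimes I_2,I_1'\otimes I_2')\le\Delta(I_1,I_1')\Delta(I_2,I_2')$.*

*Proof.* Let $K$ be a finite structure. Given a team problem, form a new one in which the action of Agent $i$ is a prescription [17, 19], that is, a map from its $K$-observations to $\mathsf U_i$. The new cost is the old cost averaged over these observations given $x$. For any $I$, the new optimal cost under $I$ equals the old one under $I\otimes K$. Hence $\Delta(I\otimes K,I'\otimes K)\le\Delta(I,I')$. Now replace one factor at a time. ∎

**Lemma 3.** *Let $\mathsf X$, $I$ and $I'$ be finite. Fix a prior, finite sets $\mathsf U_S$, and a cost $c:\mathsf X\times\prod_S\mathsf U_S\to[0,\infty)$. Let $J^\circ(I)$ be the minimum of $\mathbb E\,c(x,\phi)$ over adapted maps. Then $J^\circ(I)\le\Delta(I,I')J^\circ(I')$ whenever $\Delta(I,I')<\infty$. If $\Delta(I,I')=1$, this also holds for real-valued $c$.*

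*Proof.* Let Agent $i$ name an element of $\mathsf U_S$ for each $S\ni i$. Charge $c$ if every group is unanimous, and a constant penalty otherwise. All observation profiles have positive probability, so for a large penalty the optimal policies under both structures are always unanimous.

Every adapted map gives a unanimous policy. Conversely, consider a unanimous policy. If $R\not\supseteq S$, some member of $S$ does not see $y_R$, so the choice of $S$ does not depend on $y_R$. Thus $J^*=J^\circ$ under both structures. The last claim follows by adding a constant to $c$. ∎

**Lemma 4.** *Let $\mathsf X$ be compact and $\varepsilon>0$. For every $I$ there is a finite structure $\hat I$ such that, for all $n$ and $S$,*

$$\Delta(I^n,\hat I^n)=1,\qquad\Delta(\hat I^n,I^n)\le e^{n|\mathcal S|\varepsilon},\qquad0\le H_{W_S}-H_{\hat W_S}\le\varepsilon.$$

*Proof.* Fix a channel $W$. The map $y\mapsto\log q(y,\cdot)$ is measurable into the separable space $C(\mathsf X)$. Hence, up to a null set, $\mathsf Y$ is a countable disjoint union of sets $A_j$ of positive measure such that $q(y,x)\le e^{\varepsilon/2}q(\tilde y,x)$ for all $y,\tilde y\in A_j$ and all $x$.

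By Dini's theorem, $W(\bigcup_{j>m}A_j|x)\to0$ uniformly in $x$. Also $\min_xW(A_1|x)>0$. Let $\hat W$ report $j$ on $A_j$ for $2\le j\le m$, and report $1$ elsewhere. For large $m$,

$$\hat W(j|x)\le e^{\varepsilon/2}W(A_j|x)\le e^{\varepsilon}\mu(A_j)q(y,x),\qquad y\in A_j,\ j\le m.$$

Thus drawing $y\sim\mu(\cdot|A_j)$ from the output $j$ of $\hat W$ produces a law at most $e^\varepsilon W_x$. Both bounds on $\Delta$ follow from Lemma 1. Taking geometric means in the display and integrating over each $A_j$ gives $H_W\le H_{\hat W}+\varepsilon$. Hölder's inequality gives $H_{\hat W}\le H_W$. ∎

## 4. Growth Rate of the Cost Ratio

We first treat finite structures. Let $\mathsf T=\prod_S\mathsf T_S$ and $\mathsf T'=\prod_S\mathsf T'_S$ be the sets of type profiles of $I^n$ and $I'^n$. Let $P_x$ and $P'_x$ be the conditional laws of their observations, and of their types. For profiles of distributions $\nu_S\in\mathcal P(\mathsf Y_S)$ and $\psi_S\in\mathcal P(\mathsf Y'_S)$, define

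$$g(x,\psi)=\sum_SD(\psi_S\|W'_{S,x}),\qquad L(x,\nu,\psi)=g(x,\psi)-\sum_SD(\nu_S\|W_{S,x}).$$

Let $\phi$ be a $\mathsf T'$-valued function of the observations of $I^n$, and let $\tilde P$ be any law of these observations. Jensen's inequality and the convexity of $g(x,\cdot)$ give

$$\log\mathbb E_{P_x}e^{ng(x,\phi)}\ge n\,g(x,\mathbb E_{\tilde P}\phi)-D(\tilde P\|P_x).\tag{4}$$

**Lemma 5.** *If $\mathsf X$, $I$ and $I'$ are finite, then $\Delta(I,I')\ge e^{\rho(I,I')}$.*

*Proof.* Assume $\Delta(I,I')<\infty$ and fix a hierarchy with value $V$. Take the law of its state as the prior, and use the cost $e^{ng(x,u)}$ for $u\in\mathsf T'$. Under $I'^n$, reporting the observed types costs at most $|\mathsf T'|$. By Lemmas 2 and 3, some adapted $\phi$ under $I^n$ has expected cost at most $|\mathsf T'|\Delta(I,I')^n$.

For $\omega\in\Omega$, let $\nu_S(\omega)$ be the minimizer in (3) for $W_S$ and $\pi_S(\omega)$. Put

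$$P^\omega=\bigotimes_S\nu_S(\omega)^{\otimes n},\qquad\psi(\omega)=\mathbb E_{P^\omega}\phi.$$

Since $\phi$ is adapted, $\psi_S$ is a function of $(\nu_R)_{R\supseteq S}$, so it is $\mathcal G_S$-measurable. Conditioning on $\mathcal G_S$ and using (3), we obtain

$$\mathbb E_QD(\psi_S\|W'_{S,x})\ge\mathbb E_QH_{W'_S}(\pi_S),\qquad\mathbb E_QD(\nu_S\|W_{S,x})=\mathbb E_QH_{W_S}(\pi_S).$$

By Jensen's inequality and (4) with $\tilde P=P^\omega$, the logarithm of the expected cost of $\phi$ is at least $n\mathbb E_QL(x,\nu,\psi)\ge nV$. Hence $e^{nV}\le|\mathsf T'|\Delta(I,I')^n$. Take $n$th roots and let $n\to\infty$. ∎

**Lemma 6.** *If $\mathsf X$ is compact and $I,I'$ are finite, then $\Delta(I^n,I'^n)\lesssim e^{n\rho(I,I')}$.*

*Proof.* Let $\Psi$ be the compact convex set of maps $\psi:\mathsf T\to\prod_S\mathcal P(\mathsf Y'_S)$ such that $\psi_S(t)$ depends only on $(t_R)_{R\supseteq S}$. We claim that some $\psi\in\Psi$ satisfies

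$$L(x,t,\psi(t))\le\rho\quad\text{for all }x\in\mathsf X,\ t\in\mathsf T.\tag{5}$$

By compactness of $\Psi$, it suffices to treat $x$ in a finite set $\mathsf X_0$. The left side is continuous and convex in $\psi$. By the minimax theorem, it therefore suffices to find, for each $Q\in\mathcal P(\mathsf X_0\times\mathsf T)$, some $\psi$ with $\mathbb E_QL\le\rho$.

Such a $Q$ defines a hierarchy, with $\mathcal G_S$ generated by $(t_R)_{R\supseteq S}$. Let $\psi_S$ be the minimizer in (3) for $W'_S$ and $\pi_S$. Since $t_S$ is $\mathcal G_S$-measurable, (3) also gives $\mathbb E_QD(t_S\|W_{S,x})\ge\mathbb E_QH_{W_S}(\pi_S)$. Thus $\mathbb E_QL\le V\le\rho$, which proves the claim.

Now let group $S$ output a uniformly random sequence of type $[\psi_S(t)]$, independently across groups. This is a simulation. At an output with type profile $s$, the ratio of its conditional law to $P'_x$ is

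$$\sum_{t:[\psi(t)]=s}\frac{P_x(t)}{P'_x(s)}\lesssim\max_te^{nL(x,t,\psi(t))}\le e^{n\rho},$$

by (2) and (5). Apply Lemma 1. ∎

**Theorem 1.** *Let $I$ and $I'$ satisfy Assumption 1, with any sharing pattern.*

*(i) For every $n$, $\Delta(I^n,I'^n)\ge e^{n\rho(I,I')}$.*

*(ii) If $\mathsf X$ is compact, then*

$$\lim_{n\to\infty}\frac1n\log\Delta(I^n,I'^n)=\rho(I,I')<\infty.$$

*Proof.* Suppose first that $\mathsf X$ is compact, and replace $I,I'$ by the finite structures of Lemma 4. This changes $\frac1n\log\Delta(I^n,I'^n)$, and the value of each hierarchy, by at most $|\mathcal S|\varepsilon$. The finite channels have bounded Hellinger exponents, so $\rho<\infty$. Lemma 6 and $\varepsilon\to0$ give the upper bound in (ii).

For (i), it is enough to take $n=1$. Given a hierarchy, restrict the state space to the finite range of its state. This can only decrease $\Delta$. The same replacement and Lemma 5 give $\log\Delta(I,I')\ge V-2|\mathcal S|\varepsilon$. This proves (i), and with it (ii). ∎

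**Example 1.** Let $\mathsf X=\{0,1\}$ and $N=2$. Let $A$ and $B$ be binary symmetric channels with log-likelihood ratios $\pm a$ and $\pm b$, where $a>b>0$. In $I$, the more accurate channel $A$ is common and $B$ is private to Agent 1. In $I'$ the two are interchanged. Agent 2 has no private observation. Agent 1 sees the same data in both structures, and Agent 2 is better informed in $I$.

With $h=H_A-H_B$, formula (1) gives $\rho=\max(\operatorname{cav}h-h)$. Writing $s=\pi(1)-\frac12$, we have $H_A=\log\cosh(a/2)-\log\cosh(as)$, so

$$h''=\frac{b^2}{\cosh^2(bs)}-\frac{a^2}{\cosh^2(as)}.$$

The ratio $\cosh(as)/\cosh(bs)$ increases with $|s|$. Hence $\rho>0$ exactly when $a/\cosh(a/2)<b/\cosh(b/2)$. This holds, for instance, when the error probabilities are $0.01$ and $0.1$. For suitable problems depending on $n$, sharing the better sensor then costs exponentially more.

## 5. Exact Dominance with Additional Common Observations

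In this section $\mathsf X$, $I$ and $I'$ are finite. Fix a channel $F$ with finitely many outputs, positive entries, and pairwise distinct laws $F_x$. Let $I+\ell F$ be $I$ together with $\ell$ further samples of $F$ seen by all agents. Define

$$\ell_n=\min\{\ell\ge0:\ I^n+\ell F\text{ dominates }I'^n\}.$$

Let $M_\ell(k|x)$ be the probability, in state $x$, that the maximum likelihood estimate $\hat x$ from these samples equals $k$. The Bhattacharyya bound gives $c_F>0$ with $M_\ell(k|x)\le e^{-c_F\ell}$ for $k\ne x$.

For $\alpha\in\mathbb R^{\mathsf X}$ with $\sigma=\sum_x\alpha_x$, we extend (3) by

$$H_W(\alpha)=\begin{cases}\min_\nu\sum_x\alpha_xD(\nu\|W_x),&\alpha\ge0,\\[2pt]\max_\nu\sum_x\alpha_xD(\nu\|W_x),&\sigma\le0.\end{cases}\tag{6}$$

For $\sigma\ne0$ this equals $-\sigma\log\sum_y\prod_xW(y|x)^{\alpha_x/\sigma}$. For $\sigma=0$ it equals $\max_y\big(-\sum_x\alpha_x\log W(y|x)\big)$. It is therefore still additive over products.

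**Definition 3.** A *pointed hierarchy* is a hierarchy with a marked point $\omega^*\in\Omega$, possibly of probability zero. For a cell $G$, put $\alpha^G_z=(Q-\delta_{\omega^*})(G\cap\{x=z\})$. Define

$$V^*=\sum_S\sum_{G\in\mathcal G_S}h_S(\alpha^G),\qquad V^*_F=\sum_{G\in\mathcal G_{[N]}}H_F(\alpha^G).$$

The cell containing $\omega^*$ is called *marked*. The maximum in (6) applies to marked cells and the minimum to the others. Taking $\nu=F_{x(\omega^*)}$ on the marked cell shows that $V_F^*\ge0$.

If $\nu_S$ and $\psi_S$ are $\mathcal G_S$-measurable, write $L(\omega)=L(x(\omega),\nu(\omega),\psi(\omega))$. Then

$$\mathbb E_QL-L(\omega^*)=\sum_S\sum_{G\in\mathcal G_S}\sum_z\alpha^G_z\big[D(\psi_S(G)\|W'_{S,z})-D(\nu_S(G)\|W_{S,z})\big].\tag{7}$$

**Lemma 7.** *If $I$ dominates $I'$, then $V^*\le0$ for every pointed hierarchy.*

*Proof.* Let $k=x(\omega^*)$. For each $S$, take a maximizer in (6) for $W'_S$ on the marked cell of $\mathcal G_S$, and round it to a type $t_S$. Use the uniform prior and the cost

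$$e^{ng(x,u)}\big(1-K\,\mathbf 1\{(x,u)=(k,t)\}\big).$$

By (2), there is $K\lesssim1$ for which reporting the observed types has nonpositive cost under $I'^n$. Lemmas 2 and 3 then give an adapted $\phi$ under $I^n$ such that, with $B=\{\phi=t\}$,

$$\sum_x\mathbb E_{P_x}e^{ng(x,\phi)}\le Ke^{ng(k,t)}P_k(B).\tag{8}$$

In particular $P_k(B)>0$. Let $P^*=P_k(\cdot|B)$, and let $\bar\nu_S$ be the mean type of $y_S$ under $P^*$.

Set $\nu_S=\bar\nu_S$ on the marked cell of $\mathcal G_S$. On each other cell, let $\nu_S$ be a minimizer in (6) for $W_S$. Let $\mathcal A=\mathcal A(\omega)$ be the set of groups whose marked cell contains $\omega$, and let a subscript $\mathcal A$ denote the corresponding marginal. Put

$$P^\omega=P^*_{\mathcal A}\otimes\bigotimes_{S\notin\mathcal A}\nu_S(\omega)^{\otimes n},\qquad\psi(\omega)=\mathbb E_{P^\omega}\phi.$$

The law of $(y_R)_{R\supseteq S}$ under $P^\omega$ depends only on the $\mathcal G_S$-cell of $\omega$. So $\psi_S$ is $\mathcal G_S$-measurable. Also $\psi(\omega^*)=t$.

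Since $P_k$ is a product measure, superadditivity and convexity of relative entropy give

$$-\log P_k(B)=D(P^*\|P_k)\ge D(P^*_{\mathcal A}\|P_{k,\mathcal A})+n\sum_{S\notin\mathcal A}D(\bar\nu_S\|W_{S,k}).$$

Changing the reference state gives

$$D(P^*_{\mathcal A}\|P_{x,\mathcal A})=D(P^*_{\mathcal A}\|P_{k,\mathcal A})+n\sum_{S\in\mathcal A}\big[D(\bar\nu_S\|W_{S,x})-D(\bar\nu_S\|W_{S,k})\big].$$

Consequently,

$$D(P^\omega\|P_x)\le-\log P_k(B)+n\sum_S\big[D(\nu_S(\omega)\|W_{S,x})-D(\bar\nu_S\|W_{S,k})\big].$$

Together with (4) and (8), this shows that $L(\omega)\le L(\omega^*)+\frac1n\log K$ for all $\omega$.

On the right side of (7), each unmarked cell contributes at least $h_S(\alpha^G)$. By the choice of $t$, each marked cell contributes at least $h_S(\alpha^G)-o(1)$. Letting $n\to\infty$ gives $V^*\le0$. ∎

For the converse we first simulate the types of $I'^n$ up to polynomial factors, and then remove the error. The *ratio* of a $\mathsf T'$-valued simulation under $I^n$ is

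$$r(x,s)=\mathbb P(\text{output}=s\mid x)/P'_x(s).$$

**Lemma 8.** *If $V^*\le0$ for every pointed hierarchy, then there is a simulation whose ratio satisfies $r(x,s)\asymp1$ for all $x$ and $s$.*

*Proof.* Fix $k\in\mathsf X$ and $t\in\mathsf T'$. We first construct a simulation whose ratio is nearly maximal at $(k,t)$. Let $\Theta=\prod_S(\mathsf T_S\cup\{*\})$ and $\theta^*=(*,\dots,*)$. Consider the following variables:

- a map $\psi:\Theta\to\prod_S\mathcal P(\mathsf Y'_S)$ with $\psi(\theta^*)=t$, where $\psi_S$ depends only on $(\theta_R)_{R\supseteq S}$;
- for each $S$, a pair $(\nu_S^*,e_S)\in\mathcal P(\mathsf Y_S)\times\mathbb R$ with $D(\nu^*_S\|W_{S,k})\le e_S\le\max_\nu D(\nu\|W_{S,k})$.

They range over a compact convex set. Put $d_S(x,\theta_S)=D(\theta_S\|W_{S,x})$ for $\theta_S\in\mathsf T_S$, and

$$d_S(x,*)=D(\nu_S^*\|W_{S,x})+b_S,\qquad b_S=e_S-D(\nu_S^*\|W_{S,k})\ge0.$$

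The entropy terms cancel, so $d_S(x,*)$ is affine in $(\nu_S^*,e_S)$. Define

$$\tilde L(x,\theta)=g(x,\psi(\theta))-\sum_Sd_S(x,\theta_S).$$

Since $\psi(\theta^*)$ is fixed, $\tilde L(x,\theta)-\tilde L(k,\theta^*)$ is continuous and convex in the variables.

Each $Q\in\mathcal P(\mathsf X\times\Theta)$ defines a pointed hierarchy, with $\omega^*=(k,\theta^*)$ and $\mathcal G_S$ generated by $(\theta_R)_{R\supseteq S}$. Given $Q$, choose $b_S=0$ and let $\nu_S^*$ maximize (6) for $W_S$ on the marked cell. On the other cells, let $\psi_S$ minimize (6) for $W'_S$. Then $\tilde L=L$, with $\nu_S$ equal to $\theta_S$ or $\nu_S^*$, and every cell in (7) contributes at most $h_S(\alpha^G)$. Hence $\mathbb E_Q\tilde L-\tilde L(k,\theta^*)\le V^*\le0$. By the minimax theorem, one choice of the variables satisfies

$$\tilde L(x,\theta)\le\tilde L(k,\theta^*)\quad\text{for all }x,\theta.$$

Use this choice as follows. If $y_S$ has type $[\nu_S^*]$, set $\theta_S=*$ with probability $e^{-nb_S}$, using independent coins contained in $\xi$. In all other cases let $\theta_S$ be the type of $y_S$. Output $[\psi(\theta)]$.

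By (2), in state $x$ each $\theta$ has probability $\lesssim e^{-n\sum_Sd_S(x,\theta_S)}$, and the matching lower bound holds for $\theta^*$. The ratio $r^{k,t}$ of this simulation therefore satisfies

$$r^{k,t}(x,s)\lesssim e^{n\tilde L(k,\theta^*)}\lesssim r^{k,t}(k,t)\quad\text{for all }x,s.$$

It follows that $\bar r=\sum_{k,t}r^{k,t}/r^{k,t}(k,t)$ satisfies $1\le\bar r\lesssim1$. The total weight $Z=\sum_{k,t}1/r^{k,t}(k,t)$ equals $\sum_sP'_x(s)\bar r(x,s)$, so $Z\asymp1$. The mixture of simulations with ratio $\bar r/Z$ is the required one. ∎

**Lemma 9.** *If $V^*\le0$ for every pointed hierarchy, then $\ell_n=o(n)$.*

*Proof.* Fix $\varepsilon\in(0,1)$, a large $n$, a state $k$ and a profile $t\in\mathsf T'$. For each group $S$ we define a map $f_S:\mathsf T'_S\to\mathsf T'_S$ that favours $t_S$ in state $k$.

Call $v\in\mathsf T'_S$ *typical* if $D(v\|W'_{S,k})\le\varepsilon$, and put $\chi(v)=[(1-\varepsilon)v+\varepsilon W'_{S,k}]$. By convexity and (2),

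$$P'_k(v)\lesssim e^{-n\varepsilon^2}P'_k(\chi(v))\quad\text{for atypical }v.$$

If $t_S$ is atypical, let $f_S$ send $\chi(t_S)$ to $t_S$ and fix all other types. If $t_S$ is typical, let $f_S$ send each typical $v$ to $t_S$ and each atypical $v$ to $\chi(v)$. In both cases $a_S(v)=P'_k(f_S^{-1}(v))/P'_k(v)$ satisfies

$$a_S(t_S)\ge1,\qquad a_S(v)\lesssim e^{-n\varepsilon^2}a_S(t_S)\quad(v\ne t_S).$$

By Pinsker's inequality, $f_S$ moves each type by at most $2\sqrt{2\varepsilon}$ in the $\ell^1$ norm. By uniform continuity, $(f_S)_S$ therefore changes every $g(x,\cdot)$ by at most some $\kappa(\varepsilon)$, where $\kappa(\varepsilon)\to0$ as $\varepsilon\to0$.

Let $\Phi^{k,t}$ be the simulation of Lemma 8 followed by $(f_S)_S$, and now let $r^{k,t}$ denote its ratio. Since $r^{k,t}(k,s)\asymp\prod_Sa_S(s_S)$, the preceding bounds and (2) give

$$1\lesssim r^{k,t}(k,t),\qquad r^{k,t}(k,s)\lesssim e^{-n\varepsilon^2}r^{k,t}(k,t)\ \ (s\ne t),\qquad r^{k,t}(x,s)\lesssim e^{n\kappa(\varepsilon)}.\tag{9}$$

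Add $\ell=\lceil n(\kappa(\varepsilon)+\varepsilon^2)/c_F\rceil$ common samples. When $\hat x=k$, the team runs $\Phi^{k,t}$ with probability $w(k,t)$. The output has law exactly $P'_x$ in every state if

$$\sum_{k,t}w(k,t)M_\ell(k|x)r^{k,t}(x,s)=1\quad\text{for all }(x,s).\tag{10}$$

In the unknowns $z(k,t)=w(k,t)M_\ell(k|k)r^{k,t}(k,t)$, this square system reads $z+\Gamma z=\mathbf 1$. By (9) and the choice of $\ell$, the entries of $\Gamma$ are nonnegative and $\lesssim e^{-n\varepsilon^2}$. The matrix has polynomial size, so its row sums are at most $\frac12$ for large $n$. Then $z\mapsto\mathbf 1-\Gamma z$ is a contraction of the unit cube, and (10) has a solution $w\ge0$.

It remains to check normalization. Multiplying (10) by $P'_x(s)$ and summing over $s$ gives $\sum_kM_\ell(k|x)\sum_tw(k,t)=1$ for all $x$. The matrix $M_\ell$ is stochastic and, for large $n$, invertible. Hence $\sum_tw(k,t)=1$ for every $k$.

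Finally, each group draws a uniformly random sequence of its output type. By Lemma 1, $\ell_n\le\ell$ for large $n$. Let $\varepsilon\to0$. ∎

**Theorem 2.** *Let the state space and all observation spaces be finite, with positive channel entries and any sharing pattern. Let $F$ have pairwise distinct laws. Then*

$$\lim_{n\to\infty}\frac{\ell_n}{n}=\min\{\beta\ge0:\ V^*\le\beta V_F^*\text{ for every pointed hierarchy}\}.$$

*In particular, $\ell_n=o(n)$ if and only if $V^*\le0$ for every pointed hierarchy.*

*Proof.* As in [6, Lemma 12], $M_\ell$ tends to the identity. So for large $\ell$ the equations $\sum_kM_\ell(k|x)p_k=\bigotimes_SW'_{S,x}$ have a solution in probability vectors $p_k$. Drawing the outputs from $p_{\hat x}$ shows that $\ell_1<\infty$. By Lemma 2, $\ell_n$ is subadditive, so the limit exists.

Lemma 7, applied to $I^n+\ell_nF$ and $I'^n$, gives $nV^*\le\ell_nV_F^*$. Thus the limit is at least the stated minimum. Conversely, let $a/b$ be a rational number exceeding the minimum. Lemma 9, applied to $I^b+aF$ and $I'^b$, gives $\ell_{bn}\le an+o(n)$. ∎

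**Example 2.** In Example 1, this limit is positive for all $a>b>0$, even when $\rho=0$. Take $\Omega=\{\omega^*,\omega_1,\omega_2\}$, with states $1,0,1$ and probabilities $0,1-\delta,\delta$. Let $\mathcal G_1$ separate $\omega_2$ from the other two points, and let the other partitions be trivial. If $p_A>p_B$ are the probabilities of a correct output, then

$$V^*=h(1-\delta,-1)-h(1-\delta,\delta-1)=\delta\log(p_A/p_B)+o(\delta),$$

which is positive for small $\delta$.

## 6. Linear Gaussian Teams

Let $\mathsf X=\mathbb R^d$, $y_S=C_Sx+z_S$ and $y'_S=C'_Sx+z'_S$, with independent standard normal noise vectors. Let $C$ and $C'$ be the stacked matrices. Put $T_S=C_S^\top C_S$ and $T'_S=C_S'^\top C'_S$. Priors and costs remain arbitrary.

**Theorem 3.** *For these structures and any sharing pattern, the following are equivalent.*

*(a) $I$ dominates $I'$.*

*(b) $\Delta(I,I')<\infty$.*

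*(c) There is a block matrix $A=(A_{SR})$ of operator norm at most one such that $AC=C'$ and $A_{SR}=0$ unless $R\supseteq S$.*

*For the pattern of [19], they are also equivalent to:*

*(d) There are matrices $B_i\succeq0$ with $T_i+B_i\succeq T'_i$ for all $i$, and $T_0\succeq T'_0+\sum_iB_i$.*

*Proof.* Under (c), the simulation $Ay+\xi$ with $\xi\sim\mathcal N(0,\mathrm{Id}-AA^\top)$ is exact. This gives (a), and (a) implies (b).

Assume (b). Completing the square gives $H_{W_S}(\pi)=\frac12\operatorname{tr}(T_S\operatorname{Cov}\pi)$. Scaling the state of a hierarchy by $\tau$ thus multiplies its value by $\tau^2$. By Theorem 1(i) the values are bounded above, so they are all nonpositive. That is,

$$\sum_S\mathbb E|C'_Se_S|^2\le\sum_S\mathbb E|C_Se_S|^2,\qquad e_S=x-\mathbb E[x\mid\theta_R,\ R\supseteq S],\tag{11}$$

for all finitely valued random vectors $x$ and $\theta_S$. By quantization and martingale convergence, (11) extends to square-integrable $x$ and arbitrary random vectors $\theta_S$.

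We show that (11) implies (c). If (c) fails, separation gives a matrix $\Lambda=(\Lambda_S)$ with

$$\operatorname{tr}(\Lambda^\top C')>\beta:=\max_A\operatorname{tr}(\Lambda^\top AC),$$

where $A$ ranges over the contractions with the prescribed zero blocks. By the Hahn–Banach theorem, there is a matrix $Z$ of trace norm $\beta$ with $Z_{SR}=\Lambda_SC_R^\top$ whenever $R\supseteq S$. Its singular value decomposition gives centered jointly Gaussian vectors $v=(v_S)$ and $w=(w_S)$ with $\mathbb E\,vw^\top=Z$ and $\mathbb E|v|^2=\mathbb E|w|^2=\beta$.

Let $x\sim\mathcal N(0,\tau\mathrm{Id})$ be independent of $(v,w)$, and put $\theta_S=C_Sx+w_S$. Since $\theta_S$ estimates $C_Sx$ with error $w_S$, the right side of (11) is at most $\beta$.

The vector $\zeta_S=\Lambda_Sx/\tau-v_S$ is uncorrelated with, hence independent of, $(\theta_R)_{R\supseteq S}$. Thus $\mathbb E\langle\zeta_S,C'_Se_S\rangle=\operatorname{tr}(\Lambda_S^\top C'_S)$. Using $|u|^2\ge2\langle\zeta_S,u\rangle-|\zeta_S|^2$, the left side of (11) is at least

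$$2\operatorname{tr}(\Lambda^\top C')-\beta-\operatorname{tr}(\Lambda^\top\Lambda)/\tau.$$

This exceeds $\beta$ for large $\tau$, a contradiction. So (a), (b), (c) and (11) are equivalent.

Now consider the pattern of [19], and put $\Sigma_S=\mathbb E\,e_Se_S^\top$. Then $\Sigma_i\preceq\Sigma_0$, so (d) gives

$$\sum_i\operatorname{tr}((T_i'-T_i)\Sigma_i)\le\sum_i\operatorname{tr}(B_i\Sigma_0)\le\operatorname{tr}((T_0-T_0')\Sigma_0),$$

which is (11).

Suppose that (d) fails. The sums $\sum_iB_i$ with $B_i\succeq0$ and $B_i\succeq T_i'-T_i$ form a closed convex set of positive semidefinite matrices, stable under adding such matrices. Separation gives $\Sigma\succeq0$ such that $\operatorname{tr}(\Sigma(T_0-T_0'))$ is strictly below the infimum of $\sum_i\operatorname{tr}(\Sigma B_i)$. After a small perturbation, $\Sigma$ is invertible.

Let $K_i=\Sigma^{1/2}(T'_i-T_i)\Sigma^{1/2}$, with positive part $K_i^+$. The choice $B_i=\Sigma^{-1/2}K_i^+\Sigma^{-1/2}$ shows that

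$$\operatorname{tr}(\Sigma(T_0-T'_0))<\sum_i\operatorname{tr}K_i^+.$$

This violates (11) when $x\sim\mathcal N(0,\Sigma)$, $\theta_0=0$, and $\theta_i$ is the projection of $\Sigma^{-1/2}x$ onto the nonpositive spectral subspace of $K_i$. ∎

**Remark 1.** For one agent, (c) is the classical comparison of linear normal experiments [9]. Interpolation by contractions with prescribed zero blocks is studied in operator theory; see [11]. Condition (d) is the relaxation of Ben-Tal and Nemirovski [2] for the inequalities $T_0-T_0'\succeq\sum_{i\in S}(T_i'-T_i)$, $S\subseteq[N]$, which compare the pooled information of each coalition. For team dominance, the relaxed condition is the exact one.

**Example 3.** With overlapping groups, it can be better to combine observations than to divide them among their observers. Let $N=d=3$, with indices modulo 3. In $I$, the observation $x_i+z_i$ is seen by everyone except Agent $i$. In $I'$, Agent $i$ privately sees $(x_{i+1}-x_{i-1})/\sqrt3+z_i'$. The matrix $A=C'$ has zero diagonal and norm one, so $I$ dominates $I'$.

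Suppose instead that each observation is split into independent Gaussian pieces, one for each observer. An agent receiving precisions $s$ and $t$ needs $1/s+1/t\le3$, hence $s+t\ge4/3$. The three agents need total precision $4$, and only $3$ is available.

## 7. Conclusion

We compared observation-sharing structures with conditionally independent observations and positive densities that are continuous in the state. On a compact state space, the worst-case ratio of optimal costs grows at a rate given by an information design problem, which reduces to concave envelopes when the groups are nested or disjoint. On finite spaces, adding one negative mass to that problem gives the rate of common samples needed for exact dominance. For linear Gaussian observations, dominance is a linear matrix inequality. We have not treated observations that are correlated given the state, nor extended Theorem 2 to infinite spaces.
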